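# The limits of self-supervised data pruning: an exact law for the prototype metric on over-clustered Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorscher et al. predicted that a good pruning metric can turn power law scaling of test error into exponential scaling. They also proposed a label-free metric: the cosine distance from an example to its nearest $k$-means centroid, or prototype. We determine how far this metric can go in a solvable setting. Inputs come from a fixed mixture of unit-covariance Gaussians with bounded means, in dimension $N\to\infty$. The number of prototypes satisfies $k\to\infty$ and $\log k=o(\sqrt N)$, and the prototypes minimize the population $k$-means cost up to $o(1)$.

We prove that all such prototypes give the same limiting metric: the log-likelihood ratio of the mixture against pure noise, plus independent Gumbel noise that does not fade as $k$ grows. Suppose a fraction $f$ of the data is kept, leaving $\alpha_{\rm prune}N$ examples labeled by a teacher perceptron. Then every linear student has error at least of order $1/(\alpha_{\rm prune}\sqrt{\log(e/f)})$, unless its Gaussian prior already locates the teacher that accurately. For two symmetric clusters and a teacher close to their axis, the max-margin student attains this rate. In that example, scoring by the $r$-th nearest prototype, for a large constant $r$, improves the error to $O(f/\alpha_{\rm prune})$ for teachers within angle about $f$ of the axis.

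## 1 Introduction

When test error falls as a power of dataset size, each further gain in accuracy multiplies the amount of data required. Sorscher et al. [1] proposed data pruning as a way out. In their theory, a perceptron trained on the examples closest to the teacher's decision boundary can reach an error that is exponentially small in the number of examples kept. This requires a metric that keeps finding the boundary as the kept fraction $f$ shrinks.

Their practical proposal needs no labels. One clusters the embedded data by $k$-means and keeps the examples farthest, in cosine distance, from every centroid. On ImageNet this rivals the best supervised metric under mild pruning, and it is insensitive to $k$ over two orders of magnitude.

The theory in [1] does not cover this metric, which leaves several questions open. What does distance to the nearest prototype measure? Why should $k$ matter so little? Can the metric support the aggressive pruning that exponential scaling needs?

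We answer these questions for high-dimensional Gaussian mixtures with many near-optimal prototypes (Assumption A in Section 3). Our contributions are:

1. **An exact law.** Every near-optimal set of prototypes asymptotically keeps an example with probability $e^{-\tau L}$. Here $L$ is the example's likelihood ratio against pure noise, and $\tau$ is set by $f$. The law does not involve $k$.
2. **A lower bound.** For every mixture in our class, the pruned data cannot concentrate near any hyperplane on a scale finer than order $1/\sqrt{\log(e/f)}$. This bounds the error of every linear student from below, under a Gaussian prior on the teacher.
3. **A matching example.** For two symmetric clusters, a teacher along their axis and $k\le N/2$, the max-margin student has error of exact order $1/(\alpha_{\rm prune}\sqrt{\log(e/f)})$. Exponential scaling then requires a doubly exponential initial dataset.
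4. **A repair.** In the same example, using the $r$-th nearest prototype with $r$ large gives error $O(f/\alpha_{\rm prune})$. A singly exponential initial dataset then suffices.

## 2 Background and related work

We draw on three lines of work.

### 2.1 Clustering as a pruning metric

The prototype metric of [1] has been adapted to language model pretraining [2] and to image-text data [3]. Vo et al. [4] motivate a related curation method through Zador's asymptotics for the density of centroids [5]. Those asymptotics take $k\to\infty$ in fixed dimension, where the cells become small. In embedding spaces $k$ is far below exponential in the dimension, which is the regime we study.

### 2.2 Theories of data pruning

The replica calculation of [1] scores examples by their margin along a probe direction. Later analyses treat selection by a surrogate model [6], by an oracle direction [7], and by an estimator fitted to the same data [8]. Ayed and Hayou [9] prove no-free-lunch results for score-based pruning at high compression. To our knowledge, no earlier work derives the score produced by optimal $k$-means in high dimension, or the scaling law that results.

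### 2.3 Quantization and Gaussian maxima

For *independently sampled* codewords, the appearance of a log-likelihood plus Gumbel noise is familiar from Gumbel and Poisson representations of sampling [10, 11]. The link between rate-distortion theory and maximum likelihood deconvolution is also known [12]. Our construction in App. A.3 follows these ideas.

The new step is the converse, which shows that *every* near-optimal codebook behaves in this way. It uses a one-sided form of Šidák's inequality [13]. That tool belongs to the family of correlation inequalities with barycenter conditions developed by Szarek and Werner [14] and by Nakamura and Tsuji [15]. We give a short proof of it. We claim no priority for the tool, or for the pure-noise case of Theorem 1(i), which is an asymptotic relative of the simplex mean width problem [16].

## 3 An exact theory of the prototype metric

Fix a probability measure $\nu_*$ on the ball of radius $R$ in $\mathbb R^d$, and identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^N$. An input is $x=\mu+g$, where $\mu\sim\nu_*$ and $g\sim\mathcal N(0,I_N)$ are independent. Call its law $\mathcal D$.

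Write $x=(z,\xi)$ with $z\in\mathbb R^d$. For a measure $\nu$ on $\mathbb R^d$, put

$$L_\nu(z)=\int e^{\mu\cdot z-|\mu|^2/2}\,d\nu(\mu),\qquad L=L_{\nu_*}.$$

Thus $L(z)$ is the density of $\mathcal D$ relative to $\mathcal N(0,I_N)$. The $k$-means cost of prototypes $C=(c_1,\dots,c_k)$ is $\mathcal E(C)=\mathbb E\min_j|x-c_j|^2$.

**Assumption A.** The measure $\nu_*$ is fixed, $N\to\infty$, $k\to\infty$ and $\log k=o(\sqrt N)$. The prototypes are deterministic nonzero vectors with $\mathcal E(C)\le\inf\mathcal E+o(1)$.

Let $S_r(x)$ be the $r$-th largest of the cosines $\cos(x,c_j)$. Pruning keeps $x$ when $S_r(x)$ lies below its $f$-quantile, and $\mathcal Q$ denotes the law of a kept input. The metric of [1] is the case $r=1$.

We write $\varphi$, $\Phi$ and $H=1-\Phi$ for the standard Gaussian density, distribution function and tail. Define $t$ by $kH(t)=1$, so that $t^2\sim2\log k$. All proofs are in the appendices.

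**Theorem 1.** Under Assumption A:

(i) With $\gamma_E$ denoting Euler's constant,
$$\inf\mathcal E=\mathbb E|x|^2-t^2-2\gamma_E-2\,\mathbb E\log L(z)+o(1).$$

(ii) The empirical distribution of the projections of the vectors $t\,c_j/|c_j|$ onto $\mathbb R^d$ converges weakly to $\nu_*$.

(iii) For each fixed $r\ge1$ and $s\in\mathbb R$,
$$\mathbb P\Big(\tfrac12\big(N(S_r)_+^2-t^2\big)\le s\,\Big|\,z\Big)\longrightarrow\mathbb P\big(\mathrm{Poisson}(e^{-s}L(z))<r\big)\quad\text{in }L^1(\mathcal D).$$

**The metric is a noisy density estimate.** Part (iii) says that the rescaled score behaves as
$$\log L(z)-\log\Gamma_r,$$
where $\Gamma_r$ is a sum of $r$ independent unit exponentials, independent of $z$. For $r=1$ the second term is a standard Gumbel variable.

Intuitively, each prototype spends a bounded part of its length on a cluster mean and the rest on a noise direction. An example can be far from all prototypes because it lies between clusters. It can also be far because no prototype happens to match its noise. The two effects have the same order of magnitude.

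**The pruned distribution does not depend on $k$.** Let
$$q_r(z)=\mathbb P\big(\mathrm{Poisson}(\tau L(z))<r\big),\qquad\text{so that}\quad q_1=e^{-\tau L},$$
where $\tau\ge0$ is determined by $\mathbb E\,q_r(z)=f$.

**Corollary 2.** Under Assumption A, fix $r$, $f\in(0,1]$ and $d'\ge d$. Uniformly over $d'$-dimensional subspaces containing $\mathbb R^d$, the projection of $\mathcal Q$ converges in total variation to the law with density $Lq_r/f$ relative to the standard Gaussian.

This agrees with the insensitivity to $k$ observed in [1]. The use of cosines does matter. With Euclidean distance to the nearest prototype, these projections converge to the unpruned law (App. A.6).

## 4 The nearest prototype yields only a logarithmic gain

We now draw $n=\lfloor\alpha_{\rm prune}N\rfloor$ independent inputs from $\mathcal Q$. This uses an initial dataset of about $\alpha_{\rm tot}N$ examples, where $\alpha_{\rm tot}=\alpha_{\rm prune}/f$.

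A teacher $T$ assigns labels $y=\operatorname{sign}(T\cdot x)$. A student outputs a vector $J\ne0$, whose test error on unpruned data is
$$\varepsilon=\mathbb P_{x\sim\mathcal D}\big(\operatorname{sign}(J\cdot x)\ne\operatorname{sign}(T\cdot x)\big).$$
As in [1], $\alpha_{\rm prune}$ and $f$ stay fixed while $N\to\infty$.

**A lower bound for every mixture and every learning rule.** A label-free metric is most promising when the input geometry nearly determines the teacher. We therefore let the teacher lie at an angle of about $\theta$ from any chosen direction.

**Theorem 3.** Under Assumption A, take $r=1$ and fix $\alpha_{\rm prune}>0$ and $f,\theta\in(0,1]$. Let $T\sim\mathcal N(T_0,\theta^2I_N/N)$ be independent of the inputs, where $T_0$ is any unit vector. Consider any learning rule, even one that knows $\mathcal D$, $C$ and $T_0$. For large $N$, with probability at least $0.9$,
$$\varepsilon\ \ge\ c\,e^{-R^2/2}\min\left\{\theta,\ \frac1{\alpha_{\rm prune}\sqrt{1+R^2\log(1/f)}}\right\},$$
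where $c>0$ is universal.

The term $\theta$ is necessary, since a student can simply output $T_0$.

**The bound is attained by two clusters.** The *two-cluster model* has $d=1$ and $\nu_*=\frac12(\delta_R+\delta_{-R})$ with $R>0$. Its axis is $e_1$.

**Theorem 4.** Consider the two-cluster model under Assumption A, with $r=1$ and the max-margin student. There are positive constants $c_R,C_R,\alpha_R$, depending only on $R$, with the following property. Fix $\alpha_{\rm prune}\ge\alpha_R$ and $f\in(0,1]$, and put $\sigma=1/\sqrt{\log(e/f)}$. For large $N$:

(i) For every teacher with $\angle(T,e_1)\le\arctan\sigma$, we have $\varepsilon\le C_R\,\sigma/\alpha_{\rm prune}$ with probability at least $0.9$.

(ii) If $T=e_1$ and $k\le N/2$, we have $\varepsilon\ge c_R\,\sigma/\alpha_{\rm prune}$ with probability at least $0.9$.

By (i), Theorem 3 is tight up to a factor depending on $R$ when $T_0=e_1$ and $\sigma/\alpha_{\rm prune}\le\theta<\sigma$.

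Part (ii) shows that the loss persists when the clusters determine the teacher exactly. Random pruning corresponds to $f=1$, so the gain over it has exact order $\sqrt{\log(e/f)}$. If $\alpha_{\rm tot}$ is polynomial in $\alpha_{\rm prune}$, the scaling exponent remains $-1$. Reaching error $e^{-\alpha_{\rm prune}}$ requires $\log\alpha_{\rm tot}$ of order at least $e^{2\alpha_{\rm prune}}/\alpha_{\rm prune}^2$.

## 5 The $r$-th nearest prototype can restore exponential scaling

Theorem 1 also shows how to remove the noise, because the fluctuations of $\log\Gamma_r$ vanish as $r$ grows. In the two-cluster model, $L(z)=e^{-R^2/2}\cosh(Rz)$ increases with $|z|$. The denoised metric therefore ranks examples by their margin along the axis.

**Theorem 5.** Consider the two-cluster model under Assumption A. Fix $f\in(0,1)$, $\alpha_{\rm prune}\ge\alpha_R$ and $r\ge r_0(f,R)$, where $r_0$ is finite and independent of $k$ and $N$. For large $N$ and every teacher with $\angle(T,e_1)\le\arctan f$, the max-margin student satisfies
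$$\varepsilon\le C_R\frac f{\alpha_{\rm prune}}=\frac{C_R}{\alpha_{\rm tot}}$$
with probability at least $0.9$.

For $T=e_1$, this is the order of the error from training on the whole initial dataset. Choosing $f=e^{-\alpha_{\rm prune}}$ gives exponential scaling with the same prototypes, and the pruning step still uses no labels.

## 6 Discussion

**Summary.** On over-clustered Gaussian mixtures in high dimension, the prototype metric is a log-likelihood ratio plus Gumbel noise. In the two-cluster model with the teacher on the axis, this noise reduces the gain from pruning from order $1/f$ to order $\sqrt{\log(e/f)}$. The two gains are comparable under mild pruning and very different under aggressive pruning.

**Limitations.** Our clusters are isotropic, and the mixture stays fixed while $k$ grows. We do not cover $k$ comparable to the number of classes, which is the default in [1]. The prototypes are fitted to the population, which models abundant unlabeled data separate from the training set. We do not prove that Lloyd's algorithm finds near-optimal prototypes, and we give no convergence rates. The upper bounds on test error are proved only for two clusters.

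**Outlook: denoising self-supervised metrics.** An exhaustive search for the nearest prototype already computes the similarities needed to find the $r$-th nearest. The modified metric is therefore cheap to try, although we have not tested it on real embeddings. The theory suggests that any advantage will be largest at small $f$.

# Appendix

## A The law of the prototype metric: detailed derivations

### A.1 Setup and overview

Write $\hat c_j=c_j/|c_j|$ and define
$$V=\max_j\big(c_j\cdot x-\tfrac12|c_j|^2\big)-\tfrac12t^2,\qquad U_j=\tfrac12(\hat c_j\cdot x)_+^2-\tfrac12t^2,\qquad U=\max_jU_j.$$
Then $\mathcal E(C)=\mathbb E|x|^2-t^2-2\,\mathbb EV$. Maximizing over the length of each $c_j$ shows that $V\le U$. Put $v_*=\mathbb E\log L(z)+\gamma_E$.

We first construct prototypes with $\mathbb EV\ge v_*-o(1)$. We then bound the conditional law of $U$ for arbitrary prototypes, and show that near-optimality forces equality in this bound.

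We use two standard consequences of the Mills ratio estimates:
$$kH\big(\sqrt{t^2+2v}\big)\to e^{-v}\ \text{ locally uniformly in }v,\qquad kH\big(\sqrt{t^2+2v}\big)\le e^{-v}\ \text{ for }v\ge0.\tag{1}$$

### A.2 A one-sided Gaussian inequality

Let $\gamma$ be standard Gaussian measure and $Z\sim\mathcal N(0,1)$. The function
$$w\mapsto\mathbb E[w-Z\mid Z\le w]=w+\varphi(w)/\Phi(w)$$
increases from $0$ to $\infty$. Let $\zeta$ be its inverse. As $h\to\infty$ we have $h-\zeta(h)=o(1/h)$, and hence
$$\Phi(\zeta(h))=1-(1+o(1))H(h).\tag{2}$$

**Lemma 6.** Let $A$ be convex with $\gamma(A)>0$, and let $\beta=\mathbb E_\gamma[\xi\mid A]$. For finitely many unit vectors $u_j$ and numbers $h_j>u_j\cdot\beta$,
$$\gamma\big(A\cap\{u_j\cdot\xi\le h_j\text{ for all }j\}\big)\ \ge\ \gamma(A)\prod_j\Phi\big(\zeta(h_j-u_j\cdot\beta)\big).$$

*Proof.* For a convex set $B$ with $\beta$ in its interior, define
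$$\Psi(B)=\min_v\int_Be^{v\cdot(\xi-\beta)}\,d\gamma(\xi).$$
The minimum is attained because the integral diverges as $|v|\to\infty$. Taking $v=0$ gives $\Psi(B)\le\gamma(B)$. The barycenter $\beta$ is interior to $A$, and Jensen's inequality gives $\Psi(A)=\gamma(A)$.

By induction on the number of constraints, it suffices to prove
$$\Psi(B')\ge\Phi(\zeta(h))\,\Psi(B)\quad\text{for }B'=B\cap\{u\cdot(\xi-\beta)\le h\},\quad |u|=1,\quad h>0.$$

Let $v$ be the minimizer for $B'$. Draw $\xi$ from $\mathcal N(v,I)$ conditioned on $B$, and set $X=u\cdot(\xi-\beta)$. Stationarity at $v$ gives $\mathbb E[X\mid X\le h]=0$. Also,
$$\Psi(B')=\mathbb P(X\le h)\int_Be^{v\cdot(\xi-\beta)}d\gamma\ \ge\ \mathbb P(X\le h)\,\Psi(B).$$

Marginals of log-concave functions are log-concave [17], so the density of $X$ is $\varphi$ times a log-concave function. By the contraction theorem [18], any such variable has the law of $\psi(Z)$ for a nondecreasing, 1-Lipschitz function $\psi$.

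If $\mathbb P(X\le h)=1$, we are done. Otherwise write $\mathbb P(X\le h)=\Phi(w)$, so that $\psi(w)=h$. Then
$$h=\mathbb E[\psi(w)-\psi(Z)\mid Z\le w]\le\mathbb E[w-Z\mid Z\le w].$$
Hence $w\ge\zeta(h)$. ∎

### A.3 Random prototypes

Let $M=N-d$. Take $c_j=(\mu_j,\,tg_j/\sqrt M)$ with independent $\mu_j\sim\nu_*$ and $g_j\sim\mathcal N(0,I_M)$. Put $\ell_j=\mu_j\cdot z-|\mu_j|^2/2$ and $G_j=g_j\cdot\xi/|\xi|$. Then
$$c_j\cdot x-\tfrac12|c_j|^2=\ell_j+t\frac{|\xi|}{\sqrt M}G_j-\frac{t^2}{2M}|g_j|^2.$$
The $G_j$ are standard Gaussians, and $|g_j|^2-G_j^2\sim\chi^2_{M-1}$. All these variables are independent of each other, of $x$, and of the $\mu_j$.

Evaluate the display at the index maximizing $\ell_j+tG_j$. This index is independent of $|\xi|$ and of the $\chi^2$ variables. Since $\mathbb E|\xi|/\sqrt M=1-O(1/M)$ and $\mathbb E\max_jG_j^2=O(t^2)$,
$$\mathbb EV\ge\mathbb E\max_j\big(\ell_j+t(G_j-t)\big)-O(t^4/N).$$
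The error term vanishes under Assumption A.

Given $z$, we have $|\ell_j|\le R|z|+R^2/2$. By (1), the conditional distribution function of the maximum is
$$\Big(1-\mathbb E_{\mu_1}H\big(t+(s-\ell_1)/t\big)\Big)^k\longrightarrow\exp\big(-e^{-s}L(z)\big).$$
The limit law has mean $\log L(z)+\gamma_E$.

The maximum differs by at most $R|z|+R^2/2$ from $t(\max_jG_j-t)$. The latter is uniformly integrable, by convergence of the moments of normalized Gaussian maxima [19]. So the expected maximum tends to $v_*$.

Some realization of the prototypes does at least as well as the average. Consequently, every sequence satisfying Assumption A has
$$\liminf\mathbb EU\ge\liminf\mathbb EV\ge v_*.\tag{3}$$

### A.4 Arbitrary near-optimal prototypes

Now let $C$ satisfy Assumption A. Write $\hat c_j=(a_j,u_j)$ with $a_j\in\mathbb R^d$, and from here on set $\mu_j=ta_j$.

For $s>-t^2/2$, put $t_s=\sqrt{t^2+2s}$. When $|z|<t_s$,
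$$p_j:=\mathbb P(U_j>s\mid z)=H(h_j),\qquad h_j=\frac{t_s-a_j\cdot z}{|u_j|},$$
with $h_j=\infty$ if $u_j=0$. For $u_j\ne0$, expanding and using $|a_j|^2+|u_j|^2=1$ gives
$$h_j^2=t_s^2-|z|^2+|z-t_sa_j|^2+\frac{(a_j\cdot z-t_s|a_j|^2)^2}{|u_j|^2}.\tag{4}$$

Dropping the last two terms and applying (1), we obtain
$$\mathbb P(U>s\mid z)\le\min\{1,e^{|z|^2/2-s}\}.\tag{5}$$

Next fix $z$ and $s$. For bounded $\mu_j$, equation (4) gives
$$\tfrac12(h_j^2-t^2)=s-\mu_j\cdot z+\tfrac12|\mu_j|^2+o(1).$$
For large $|\mu_j|$, the term $|z-t_sa_j|^2$ makes $kp_j$ uniformly small. Therefore
$$\max_j\big|kp_j-e^{-s}e^{\mu_j\cdot z-|\mu_j|^2/2}\big|\to0.\tag{6}$$
In particular, $\max_jp_j=O(1/k)$.

Pass to any subsequence along which $k^{-1}\sum_j\delta_{\mu_j}$ converges vaguely to a measure $\nu$, necessarily of mass at most one. The function $\mu\mapsto e^{\mu\cdot z-|\mu|^2/2}$ vanishes at infinity, so $\sum_jp_j\to e^{-s}L_\nu(z)$. Lemma 6 with $A$ the whole space, together with (2), yields
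$$\liminf\mathbb P(U\le s\mid z)\ge F_\nu(s,z):=\exp\big(-e^{-s}L_\nu(z)\big).\tag{7}$$

Write
$$\mathbb EU=\mathbb E_z\int_{\mathbb R}\big(\mathbb P(U>s\mid z)-\mathbf 1_{s<0}\big)\,ds.$$
The integrand is nonpositive for $s<0$ and has the integrable upper bound (5) for $s\ge0$. The reverse Fatou lemma and (7) give
$$\limsup\mathbb EU\le\mathbb E\log L_\nu(z)+\gamma_E,$$
where the right side is $-\infty$ if $\nu=0$. By Jensen's inequality,
$$\mathbb E\log\frac{L_\nu}{L}\le\log\mathbb E\frac{L_\nu}{L}=\log\nu(\mathbb R^d)\le0.$$

Comparison with (3) forces equality throughout. Thus $L_\nu=L$, and injectivity of Gaussian convolution gives $\nu=\nu_*$. Moreover, both $\mathbb EU$ and $\mathbb EV$ tend to $v_*$. The subsequence was arbitrary, so Theorem 1(i) and (ii) follow.

Now set $\Delta=F_{\nu_*}(s,z)-\mathbb P(U\le s\mid z)$. By (7), $\Delta_+\to0$ pointwise. It is dominated by (5) for $s\ge0$ and by the integrable function $F_{\nu_*}$ for $s<0$. Hence $\mathbb E_z\int\Delta_+\,ds\to0$.

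We also have $\mathbb E_z\int\Delta\,ds=\mathbb EU-v_*\to0$, so $\mathbb E_z\int|\Delta|\,ds\to0$. Monotonicity in $s$ and continuity of the limit then give, for every $s$,
$$\mathbb P(U\le s\mid z)\to\exp\big(-e^{-s}L(z)\big)\quad\text{in }L^1.\tag{8}$$

**Adding directions.** Rotations fixing $\mathbb R^d$ preserve $\mathcal D$ and near-optimality. We may also regard $\nu_*$ as a measure on $\mathbb R^{d'}$ for any fixed $d'\ge d$. Every conclusion about $\mathbb R^d$ therefore holds along any sequence of $d'$-dimensional subspaces containing it, and hence uniformly over such subspaces.

In particular, Theorem 1(ii) with $d'=d+1$ shows that for any bounded sequence $\beta\in\mathbb R^{N-d}$ there is a sequence $\eta\to0$ such that
$$|\mu_j|\le R+1\quad\text{and}\quad t|u_j\cdot\beta|\le\eta\qquad\text{for all but }o(k)\text{ indices }j.\tag{9}$$

### A.5 The number of nearby prototypes is Poisson

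Fix $s$, and let $W=\#\{j:U_j>s\}$. Every subsequence has a further subsequence along which (8) holds for almost every $z$. Fix such a $z$ and put $\lambda=e^{-s}L(z)$.

For $I\subseteq[k]$, let $A_I=\{\xi:U_j\le s\text{ for all }j\in I\}$. This is an intersection of halfspaces. We claim that for any sequence of index sets,
$$\sum_{j\in I}p_j\to\lambda'\quad\Longrightarrow\quad\gamma(A_I)\to e^{-\lambda'}.\tag{10}$$

The lower bound follows from Lemma 6, as in (7).

For the upper bound, let $\beta$ be the barycenter of $A_I$. By Cauchy–Schwarz, $|\beta|\le\gamma(A_I)^{-1/2}$, which is bounded. Let $I'$ consist of the indices outside $I$ that satisfy (9). For these indices $h_j=t+O(1/t)$ and $|u_j|\to1$, so uniformly
$$H\big(h_j-u_j\cdot\beta/|u_j|\big)=(1+o(1))p_j.$$
By (6), the indices outside $I\cup I'$ contribute total probability $o(1)$. Lemma 6 with $A=A_I$ now gives
$$e^{-\lambda}+o(1)=\gamma(A_{I\cup I'})\ge\gamma(A_I)\big(e^{-(\lambda-\lambda')}-o(1)\big).$$
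This proves (10).

Now include each index in $I$ independently with probability $\vartheta\in[0,1]$. By (6), $\sum_{j\in I}p_j\to\vartheta\lambda$ in probability. Hence
$$\mathbb E[(1-\vartheta)^W\mid z]=\mathbb E_I\,\gamma(A_I)\to e^{-\vartheta\lambda}.$$
Convergence of generating functions shows that, given $z$, the count $W$ converges in law to $\mathrm{Poisson}(\lambda)$. By bounded convergence, $\mathbb P(W<r\mid z)$ converges in $L^1$. Since the initial subsequence was arbitrary, this holds along the full sequence.

### A.6 From counts to pruned data

Let $U^{(r)}$ be the $r$-th largest $U_j$, so that $\{U^{(r)}\le s\}=\{W<r\}$. By App. A.5, $U^{(r)}$ converges in law, and its limiting distribution function is continuous and strictly increasing.

Since $|x|^2/N=1+O_{\mathbb P}(N^{-1/2})$ and $t^2=o(\sqrt N)$,
$$\tfrac12\big(N(S_r)_+^2-t^2\big)=\frac N{|x|^2}\big(U^{(r)}+\tfrac12t^2\big)-\tfrac12t^2=U^{(r)}+o_{\mathbb P}(1).$$
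This proves Theorem 1(iii).

For $f<1$, the $f$-quantile of the left side converges to $-\log\tau$. The event of being kept thus differs from $\{U^{(r)}\le-\log\tau\}$ with probability $o(1)$. Hence $\mathbb P(\text{kept}\mid z)\to q_r(z)$ in $L^1$. Adding directions gives Corollary 2, whose case $f=1$ is trivial.

Finally, $U-V\ge0$ has mean tending to zero, so $V$ is bounded in probability. The squared Euclidean distance to the nearest prototype is therefore $|\xi|^2-t^2+O_{\mathbb P}(1)$. Here $|\xi|^2$ is independent of $z$ and has Gaussian fluctuations of order $\sqrt N$. Thresholding this distance is thus asymptotically independent of $z$, as claimed in Section 3.

## B Scaling laws under prototype pruning

Write $\alpha=\alpha_{\rm prune}$. Constants with subscript $R$ depend only on $R$ and may change from line to line.

### B.1 Test error and boundary density

We first note that
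$$\frac{e^{-R^2/2}}\pi\,\angle(J,T)\le\varepsilon\le C_R\,\angle(J,T).\tag{11}$$

For the lower bound, the disagreement set is symmetric and has Gaussian measure $\angle(J,T)/\pi$, while $\frac12(L(z)+L(-z))\ge e^{-R^2/2}$.

For the upper bound, project onto a plane containing $J$ and $T$. There the density of $\mathcal D$ is at most the radial function $(2\pi)^{-1}e^{-(|x|-R)_+^2/2}$, and the disagreement set is a double wedge.

**Lemma 7.** Let $r=1$ and $\Lambda=\sqrt{1+R^2\log(1/f)}$. Uniformly over unit vectors $e\in\mathbb R^N$, the law of $e\cdot x$ under $\mathcal Q$ is within $o(1)$ in total variation of a law with density at most $\Lambda/2$.

*Proof.* Apply Corollary 2 to a $(d+1)$-dimensional subspace containing $\mathbb R^d$ and $e$. The limiting Lebesgue density is $\rho=\varphi_{d+1}Le^{-\tau L}/f$, where $\varphi_{d+1}$ is the standard Gaussian density.

The function $\log L$ is convex, and $\partial_e^2L\le R^2L$. Therefore
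$$-\partial_e^2\log\rho\le1+R^2\tau L.$$
Jensen's inequality gives
$$\mathbb E_\rho[\tau L]\le\log\mathbb E_\rho e^{\tau L}=\log(1/f).$$
Since $\rho$ and its derivatives decay rapidly, integration by parts yields
$$\int\frac{(\partial_e\rho)^2}\rho=\mathbb E_\rho[-\partial_e^2\log\rho]\le\Lambda^2.$$
By Cauchy–Schwarz, the marginal density $\rho_e$ along $e$ satisfies
$$2\sup\rho_e\le\int|\rho_e'|\le\int|\partial_e\rho|\le\Lambda.\qquad∎$$

### B.2 Proof of Theorem 3

Put $\delta=\min\{\theta,1/(\alpha\Lambda)\}$. Decompose $T=T_1+\delta w$, where $w\sim\mathcal N(0,I/N)$ and $T_1\sim\mathcal N(T_0,(\theta^2-\delta^2)I/N)$ are independent. With probability $1-o(1)$, we have $|T_1|\ge1/2$ and $|T|\le2$. Condition on such a $T_1$ and on any randomness of the learning rule.

Let $b_i(\cdot)$ be the conditional law of the label $y_i$ given $x_i$. Then
$$b_i(+1)=\Phi\left(\frac{\sqrt N\,T_1\cdot x_i}{\delta|x_i|}\right).$$
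Let $\mathsf h$ be binary entropy, and put $c_0=\int\mathsf h(\Phi(u))\,du<\infty$.

Since $\mathcal Q\le\mathcal D/f$, we have $|x_i|\le2\sqrt N$ with probability $1-o(1)$. On that event, the argument of $\Phi$ has absolute value at least $|e\cdot x_i|/(4\delta)$, where $e=T_1/|T_1|$. Lemma 7 gives
$$\mathbb E\Big[-\sum_i\log b_i(y_i)\Big]\le n\big(2c_0\Lambda\delta+o(1)\big)\le C_0N,\qquad C_0=2c_0+1.$$

By Markov's inequality, with probability at least $0.95$ the label vector belongs to
$$Y=\Big\{y\in\{\pm1\}^n:\prod_ib_i(y_i)\ge e^{-20C_0N}\Big\}.$$
This set has at most $e^{20C_0N}$ elements. Running the learning rule on each of them produces a list of candidate students that is independent of $w$.

Fix a candidate $J$. The projection of $w$ onto $J^\perp$ has density at most $(N/2\pi)^{(N-1)/2}$. Multiplying by the volume of a ball gives, for large $N$,
$$\mathbb P\big(\operatorname{dist}(T,\mathbb RJ)\le\kappa\delta\big)\le(2\kappa)^{N-1}.$$
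Take $\kappa=e^{-20C_0}/4$ and apply a union bound over the list. With probability at least $0.95-o(1)$, the actual student has $\angle(J,T)\ge\kappa\delta/2$. Now apply (11). ∎

### B.3 Proofs of Theorem 4(i) and Theorem 5

In the two-cluster model, the scalar $z$ has density $p(z)=\frac12(\varphi(z-R)+\varphi(z+R))$. This is at most $1/\sqrt{2\pi}$ everywhere and at least $c_R$ on $[-1,1]$. We first show that
$$p(z)q_r(z)/f\ge c_R/\omega\quad\text{for }|z|\le\omega,\tag{12}$$
where $\omega=\sigma$ in Theorem 4 and $\omega=f$ in Theorem 5.

**The nearest prototype.** Here $q_1(z)=e^{-\tau'\cosh Rz}$ with $\tau'=\tau e^{-R^2/2}$. Put $\sigma'=(1+\tau')^{-1/2}$.

Using $\cosh Rz\ge1+R^2z^2/2$ in $f=\int pq_1$ gives
$$f\le e^{-\tau'}\min\{1,C_R\sigma'\}.$$
For $|z|\le\sigma'$ we have $pq_1\ge c_Re^{-\tau'}$. It follows that $pq_1/f\ge c_R/\sigma'$ on this interval, and that $f\ge c_R\sigma'e^{-\tau'}$.

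The two bounds on $f$ give $\tau'\le\log(1/f)\le C_R(1+\tau')$. Hence $\sigma\le\sigma'\le C_R\sigma$, which proves (12).

**The $r$-th nearest prototype.** Here $q_r(z)=\mathbb P(\Gamma_r>\tau_rL(z))$ decreases in $|z|$. It suffices to show that $q_r(f)\ge1/2$ for all large $r$.

Suppose this fails along a sequence $r\to\infty$. Since $\Gamma_r/r\to1$ in probability, we then have $\liminf\tau_rL(f)/r\ge1$. As $L$ is strictly increasing in $|z|$, it follows that $q_r(z)\to0$ for every $|z|>f$. This gives the contradiction
$$f=\int pq_r\le\frac{2f}{\sqrt{2\pi}}+o(1).$$

**From density to error.** We use the leave-one-out argument of [20]. By the optimality conditions and Carathéodory's theorem, the max-margin solution on $n+1$ examples is a nonnegative combination of at most $N$ active signed examples. Deleting any other example leaves the solution unchanged.

The expected error under $\mathcal Q$ after training on $n$ examples is therefore at most $N/(n+1)\le1/\alpha$. With probability at least $0.9$, that error is at most $10/\alpha$.

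Apply Corollary 2 to a three-dimensional subspace containing $e_1$, $T$ and $J$. Its uniformity allows $J$ to depend on the data. Divide the first input coordinate by $\omega$, and let $J',T'$ be $J,T$ with their first coordinates multiplied by $\omega$. All predictions are unchanged.

By (12), the rescaled limiting density is at least $c_R$ on the unit ball. Hence $\angle(J',T')\le C_R/\alpha$ for large $N$. This is at most $\pi/12$ once $\alpha\ge\alpha_R$.

Write $T\propto(1,v)$ with $|v|\le\omega$. Then $T'\propto(1,v/\omega)$ is within $\pi/4$ of $e_1$, so $J'$ is within $\pi/3$ of $e_1$. On that spherical cap, central projection to the plane $\{x_1=1\}$ is 4-Lipschitz. Thus $J\propto(1,\tilde v)$ with
$$\angle(J,T)\le|\tilde v-v|\le4\omega\,\angle(J',T')\le C_R\,\omega/\alpha.$$
Now apply (11). ∎

### B.4 Proof of Theorem 4(ii)

Take $\alpha_R\ge1$. Put $\delta=c_1\sigma/\alpha$, where $c_1\le1$ is a small constant depending on $R$. Let $m_i=y_i\,e_1\cdot x_i\ge0$ be the teacher margins. We show that the student has margin at least $\delta/2$, and that this forces it away from the teacher.

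**The student has a large margin.** Since $k\le N/2$, there is a subspace $F$ of dimension $\lfloor N/3\rfloor$ orthogonal to $e_1$ and to all prototypes. The law $\mathcal Q$ is invariant under rotations of $F$.

The projection of $y_ix_i$ onto $F$ can therefore be written as $\rho_ig_i$ with $\rho_i>0$. Here the $g_i$ are independent standard Gaussians in $F$, independent of the margins. By $\mathcal Q\le\mathcal D/f$ and concentration of Gaussian norms, all $\rho_i$ lie in $[1/2,2]$ with probability $1-o(1)$.

Condition on the margins, set $b_i=2-m_i/(2\delta)$, and define
$$\Xi=\min_{a\ge0,\ |a|=1}\Big(\Big|\sum_ia_ig_i\Big|-a\cdot b\Big).$$
For independent standard Gaussians $g\in F$ and $h\in\mathbb R^n$, Gordon's min-max comparison [21] gives
$$\mathbb E\,\Xi\ \ge\ \mathbb E\min_{a\ge0,\ |a|=1}\big(|g|+a\cdot h-a\cdot b\big)\ \ge\ \mathbb E|g|-\Big(\sum_i\chi(m_i/\delta)\Big)^{1/2},$$
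where $\chi(u)=\mathbb E(2-u/2-Z)_+^2$.

The function $\chi$ is bounded and integrable on $[0,\infty)$. By Lemma 7 and the law of large numbers, with probability $1-o(1)$,
$$\sum_i\chi(m_i/\delta)\le n\Big(\Lambda\delta\int_0^\infty\chi+o(1)\Big).$$
Since $\Lambda\le C_R/\sigma$, this is at most $N/12$ for small $c_1$. Thus $\mathbb E\,\Xi\ge\sqrt N/4$ for large $N$. As $\Xi$ is a 1-Lipschitz function of $(g_i)$, Gaussian concentration gives $\Xi\ge0$ with probability $1-o(1)$.

The minimax theorem then supplies $v\in F$ with $|v|\le1$ and $g_i\cdot v\ge b_i$ for every $i$. Consequently,
$$(e_1+\delta v)\cdot y_ix_i\ge m_i+2\delta\rho_i-\rho_im_i/2\ge\delta.$$
Since $|e_1+\delta v|\le2$, the unit max-margin student $J$ has margin at least $\delta/2$.

**A large margin forces an error.** Let $B=\{i:m_i\le\delta/4\}$. By (12), $|B|\ge c_RN$ with probability $1-o(1)$. Let $\bar x$ be the average of $y_ix_i$ over $B$. Then
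$$(J-e_1)\cdot\bar x\ge\delta/4.$$

Given $B$, the averaged vectors are independent and identically distributed. Their law comes from conditioning $\mathcal D$ on an event whose probability stays bounded below as $N\to\infty$. Their mean squared norm is therefore $N+o(N)$, and their second moments along unit directions stay bounded.

Corollary 2 then shows that their mean along any unit vector orthogonal to $e_1$ is $o(1)$, uniformly. Their mean along $e_1$ lies in $[0,1]$. Hence
$$\mathbb E\big[|\bar x|^2\mid B\big]\le1+o(1)+\frac{N+o(N)}{|B|}\le C_R.$$

By Markov's inequality, $|\bar x|\le C_R$ with probability at least $0.95-o(1)$. On the intersection of these events, $\angle(J,e_1)\ge|J-e_1|\ge c_R\delta$. Inequality (11) completes the proof. ∎
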